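\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Comp}{\textsc{Components}}

\title{Deterministic Strategyproofness in Hedonic Games with Friends Appreciation Preferences:\\ Constant Approximation up to Degree $n^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategyproof mechanisms for maximizing social welfare in Hedonic Games with Friends Appreciation preferences. Each of $n$ agents privately regards every other agent as a friend or an enemy. She wants as many friends as possible in her coalition and, subject to this, as few enemies as possible.

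The best known deterministic strategyproof mechanism has an approximation ratio linear in $n$, even when the friendships form a directed path. Constant ratios have so far required either randomization or a weaker incentive guarantee, non-obvious manipulability. We show that neither is needed for a wide range of instances. We give a deterministic polynomial-time mechanism that is strategyproof on the entire domain and has a constant ratio whenever every agent has at most $n^{1/6}$ friends and is a friend of at most $n^{1/6}$ agents. Its ratio is also constant on all instances with $O(n)$ friendships, whatever the degrees. On unrestricted instances the ratio remains linear.

Our main tool is an explicit hat-guessing strategy whose correct guesses survive the erasure of polynomially many declarations.
\end{abstract}

\section{Introduction}

In a Hedonic Game (HG)~\cite{DG80,BJ02}, agents are split into coalitions, and each of them cares only about who is in her own coalition. One of the simplest preference models is \emph{friends appreciation} ($\FA$)~\cite{DS04,DBHS06}, where an agent compares coalitions first by the number of her friends and then by the number of her enemies. Friendships are private, so a designer who wants high \emph{social welfare} has to ask for them. Ideally she uses a \emph{strategyproof} (SP) mechanism, under which lying never pays.

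Flammini, Kodric and Varricchio~\cite{FKV22} showed that returning the weakly connected components of the friendship graph is SP and gives an $n$-approximation. We call this mechanism \Comp. They also gave a randomized SP mechanism with ratio $4$, and a lower bound of $2$ for deterministic SP mechanisms. Faced with this gap, Flammini, Fomenko and Varricchio~\cite{FFV25} replaced SP by \emph{non-obvious manipulability} (NOM)~\cite{TM20}, which compares only the best and the worst outcome of each declaration. They obtained a deterministic $(4+o(1))$-approximation. This raises the question of whether the relaxation is necessary.

\Comp\ performs badly on large tree-like graphs, where it forms a huge coalition that contains few friendships. A good mechanism must separate some agents from their friends on such graphs. It must not do so to the agents who hold most of the friendships, yet any agent can claim to have many friends. A randomized mechanism avoids the problem by separating agents at random. A deterministic one has to favor the agents with many friends without rewarding them for saying so.

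\paragraph{Our Contribution.}
We give a deterministic polynomial-time mechanism that is SP and guarantees a constant approximation on every instance whose in-degrees and out-degrees are at most $n^{1/6}$ (Theorem~\ref{thm:main}). The degree bound concerns only the approximation: true preferences and lies are unrestricted. On any instance with $f$ friendships, the same mechanism has ratio $O(1+f/n)$. To our knowledge, no deterministic SP mechanism was previously known to have a sublinear ratio even on instances of degree one.

We proceed in three steps. First, a simple serial procedure is SP and has ratio $O(1+f/n)$ (Theorem~\ref{thm:serial}). This handles paths, stars and all other sparse instances, but the loss grows linearly with the average degree. Second, we divide the agents into cells of constant size and show how to guess which member of a cell has the most friends. The guesses are correct for a constant weighted fraction of the cells, and each correct guess remains correct when any $O(n^{1/6})$ declarations are erased (Theorem~\ref{thm:guess}). Third, we let each cell be decided by a vote. The guess enters the vote as a bonus, computed after erasing the declarations of everyone who has a stake in that cell.

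We do not settle the unrestricted problem. Without a degree bound our mechanism has ratio $\Theta(n)$, like \Comp\ (Example~\ref{ex:limit}). Also, the constant in Theorem~\ref{thm:main} is very large, and we have not tried to optimize it.

\paragraph{Related Work.}
The compatibility of SP with stability under $\FA$ preferences was studied in~\cite{DS04}. For general additively separable HGs, no SP mechanism has a bounded ratio~\cite{FKMZ21}. Following~\cite{FFV25}, NOM mechanisms were designed for additively separable and fractional HGs~\cite{FeFV25} and for group activity selection~\cite{FV26}. Egalitarian and Nash welfare under $\FA$ preferences are considered in~\cite{EFV25,PS26}.

Hat guessing was introduced into mechanism design by Aggarwal et al.~\cite{AFGHIS11}, who used it to derandomize auctions; see also~\cite{BNW15}. There it is enough that the offer made to a bidder does not depend on her own bid. In an HG an agent also cares about the decisions taken on others, which is why we need robust guesses. Our strategy builds on two classical ideas: guessing by a modular count, and letting a player bet that the configuration is an exceptional one, as in strategies based on covering codes~\cite{LS05}. Games in which each player has a small influence on the others are studied in~\cite{AS13}. Finally, the device of ignoring the votes of a group when selecting among its members comes from impartial selection~\cite{AFPT11}.

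\section{Preliminaries}

\paragraph{Hedonic Games and Friends Appreciation preferences.}
The set of agents is $\agents=\{1,\dots,n\}$, and an \emph{outcome} is a partition $\pi$ of $\agents$ into coalitions. Agent $i$ has a set of friends $F_i\subseteq\agents\setminus\{i\}$, and all other agents are her enemies. As in~\cite{FKV22,FFV25}, her utility for a coalition $C\ni i$ is
\[
u_i(C)=|C\cap F_i|-\frac1n\,\bigl|C\setminus(F_i\cup\{i\})\bigr| .
\]
Thus she prefers the coalition with more friends and, between two coalitions with equally many friends, the smaller one.

\paragraph{Graph Representation.}
An instance is a directed graph $G$ on $\agents$ with an edge, or \emph{friendship}, $(i,j)$ for every $j\in F_i$. We let $F_j^{-1}=\{i : j\in F_i\}$. We write $f$ for the number of friendships and $e(C)$ for the number of those with both endpoints in $C$. The \emph{degree} of $G$ is $\max_i\max\{|F_i|,|F_i^{-1}|\}$.

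\paragraph{Social Welfare and Optimum.}
The social welfare $\SW$ of a coalition or of an outcome is the sum of the utilities of its agents, and $\opt$ is the largest social welfare of an outcome. Clearly $\opt\le f$. Counting ordered pairs gives, as in~\cite{FKV22},
\begin{equation}\label{eq:sw}
\SW(C)=e(C)\Bigl(1+\frac1n\Bigr)-\frac{|C|(|C|-1)}{n}\ \ge\ e(C)-\frac{|C|^2}{n}.
\end{equation}

\paragraph{Strategyproofness.}
Each agent declares a set of friends, and a deterministic mechanism maps the declared graph to an outcome. When describing a mechanism we use $F_i$ for the declared sets. To \emph{erase} a declaration is to replace it by the empty set.

\begin{definition}[Strategyproofness]
A mechanism is \emph{strategyproof} if, for every agent, every true set of friends and all declarations of the others, declaring the true set maximizes the agent's utility.
\end{definition}

A mechanism has \emph{ratio} at most $\rho$ on an instance if the welfare of its outcome is at least $\opt/\rho$. We assume $n\ge1000$ from now on. For smaller $n$ one can run \Comp, which is SP and has ratio at most $n$~\cite{FKV22}.

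\begin{example}
If $G$ is a directed path, \Comp\ returns the grand coalition, whose welfare is $1-1/n$. Pairing consecutive agents gives welfare $\lfloor n/2\rfloor(1-1/n)$. Hence \Comp\ has a linear ratio already at degree one.
\end{example}

\section{A strategyproof mechanism for sparse instances}

Our mechanisms select one coalition $C$ and leave all other agents alone. Let
\[
b=\lfloor n/8\rfloor\qquad\text{and}\qquad s=\lfloor n/5\rfloor .
\]
We first serve the agents one by one. If this uses more than $b$ agents, we extend the coalition to size exactly $s$.

\begin{definition}[Completion Rule]
A \emph{completion rule} receives the declared graph and a set $B$ with $|B|\le s$, and returns a set $C\supseteq B$ with $|C|=s$. It is \emph{truthful} if the following hold for every fixed $B$, every agent $i$ and all declarations of the others:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
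\item whether $i\in C$ does not depend on the declaration of $i$;
\item for every $F\subseteq\agents\setminus\{i\}$, agent $i$ maximizes $|C\cap F|$ by declaring $F$.
\end{enumerate}
\end{definition}

For instance, adding the agents of smallest index outside $B$ is a truthful completion rule.

\begin{mechanism}\label{mech:serial}
Start with $B=\emptyset$ and give turns to the agents $1,\dots,n$ in this order. At the turn of $i$, if $F_i\neq\emptyset$, add $i$ to $B$, and then add the members of $F_i$ in increasing order as long as $|B|<s$. If $|B|>b$ at the end of a turn, stop and declare an \emph{overflow}. If no overflow occurs, select $C=B$. Otherwise, obtain $C$ from $B$ by a given completion rule.
\end{mechanism}

\begin{theorem}\label{thm:serial}
With any truthful completion rule, Mechanism~\ref{mech:serial} is SP, and its ratio on an instance with $f$ friendships is at most $\max\{4/3,\,48f/n\}$.
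\end{theorem}

We start with two observations. An overflow occurs if and only if the declared graph has more than $b$ non-isolated agents; without an overflow, $C$ is exactly the set of these agents. Moreover, since $b+1<s$, an agent who declares some friend and gets a turn ends it with at least one declared friend in $B$.

\begin{lemma}\label{lem:base}
Without an overflow, $\SW(C)\ge 3f/4$. With an overflow, $e(C)\ge n/16$ and $\SW(C)\ge e(C)/3$.
\end{lemma}

\begin{proof}
Without an overflow, $e(C)=f$ and $|C|\le\min\{2f,n/8\}$, so~\eqref{eq:sw} gives $\SW(C)\ge f-f/4$. With an overflow, $|B|>n/8$, and every member of $B$ is an endpoint of a friendship inside $B$. Hence $e(C)\ge n/16$. By~\eqref{eq:sw}, $\SW(C)\ge e(C)-n/25\ge\frac{9}{25}e(C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:serial}]
The ratio follows from Lemma~\ref{lem:base} and $\opt\le f$. For strategyproofness, fix an agent $i$ with true set of friends $F$, and fix the other declarations.

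Suppose an overflow occurs before the turn of $i$. Then she has no influence on $B$, on the size of $C$, or, by (i), on her own membership in $C$. By (ii), she cannot gain by lying.

Otherwise, let $B_0$ be the set $B$ at the start of her turn. Let $C$ and $C'$ be the coalitions selected when she tells the truth and when she lies, respectively. Both contain $B_0$ and have size at most $s$.

\emph{Case 1: $F\not\subseteq C$.} Then $B$ reached size $s$ during her turn. So $C$ consists of $B_0\cup\{i\}$ and friends of $i$, and it contains at least one friend. If $i\notin C'$, the lie leaves her with no friend. If $i\in C'$, then $B_0\cup\{i\}\subseteq C'$, and hence $|C'\cap F|\le|C\cap F|$, with equality only if $|C'|=s$. In neither case does she gain.

\emph{Case 2: $F\subseteq C$.} If $i\notin C$, then $F=\emptyset$ and she is alone, which is her best outcome. So let $i\in C$, and suppose the lie is profitable. It must give her all of $F$ in a smaller coalition. This implies $F\cup\{i\}\subseteq C'$; when $F=\emptyset$, this holds because any lie puts her into $B$. Since $|C'|<|C|\le s$, the lie causes no overflow. Thus $|C'|\le b$, and $C'$ contains the endpoints of all friendships declared by the others. It follows that $C'$ contains all non-isolated agents of the truthful graph. Then the truth causes no overflow either, and $C\subseteq C'$, a contradiction.
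\end{proof}

Mechanism~\ref{mech:serial} and \Comp\ are good on complementary instances.

\begin{corollary}\label{cor:coin}
Choosing between Mechanism~\ref{mech:serial}, with a truthful completion rule, and \Comp\ by one fair coin is SP for each result of the coin, and gives expected welfare at least $\opt/192$ on every instance.
\end{corollary}

\begin{proof}
Both mechanisms have nonnegative welfare. If $f\le 2n$, Mechanism~\ref{mech:serial} has welfare at least $f/96$ by Lemma~\ref{lem:base}. If $f>2n$, \Comp\ has welfare at least $f-n\ge f/2$ by~\eqref{eq:sw}.
\end{proof}

The coin cannot be replaced by the test $f>2n$. When $f=2n$, an agent who is left alone could declare one more friend and thereby obtain all her true friends. We therefore keep Mechanism~\ref{mech:serial} and look for a better completion rule.

\section{Robust hat guessing}

We fix the parameters
\[
q=50,\qquad \Delta=\lceil n^{1/6}\rceil,\qquad R=128\,q^3\Delta ,
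\]
and a partition of $\agents$ into $m=\lceil n/q\rceil$ \emph{cells}, each with between $2$ and $q$ members. Given a graph $G$, the \emph{leader} $\ell(Q)$ of a cell $Q$ is its member with the most friends, with ties broken by index. The \emph{weight} of $Q$ is $w(Q)=\min\{\Delta,|F_{\ell(Q)}|\}$, and $W=\sum_Q w(Q)$.

One may think of the identity of the leader as the color of a hat worn by the cell. We allow two guesses per cell, and express the confidence in a guess by a \emph{bonus}.

\begin{theorem}\label{thm:guess}
There are an absolute constant $c_0$ and polynomial-time computable bonuses $\beta_a(G)\in[0,3R]$, for $a\in\agents$, such that for every graph $G$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item at most two members of each cell have a positive bonus;
\item changing the declaration of any one agent changes each bonus by at most $1$;
\item if $W\ge c_0n$, the cells whose leader has bonus $3R$ have total weight at least $W/(8q)$.
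\end{enumerate}
\end{theorem}

The first guess for a cell is read off a modular count of leaders, and an adversary can make it wrong everywhere. The second guess exploits such a failure. We show that if the first guess is rarely right, then most leaders can be recognized from the declarations in the other cells.

\paragraph{Points and planes.}
Let $p$ be a prime with $n^{1/3}\le p\le 3n^{1/3}$. The space $\mathbb{F}_p^3$ has $p^3\ge n$ points and $p(p^2+p+1)\ge n$ affine planes. We identify the cells with distinct points, and assign distinct planes $H_a$ to the agents $a\in\agents$. Two distinct planes share at most $p$ points. We also need the following standard second-moment bound.

\begin{lemma}\label{lem:planes}
Let $\varphi$ be a real function on the cells, let $\Phi=\sum_Q\varphi(Q)$, and let $\varphi(H)=\sum_{Q\in H}\varphi(Q)$ for a plane $H$. Then
\[
\sum_{a\in\agents}\bigl(\varphi(H_a)-\Phi/p\bigr)^2\le p^2\sum_Q\varphi(Q)^2 .
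\]
\end{lemma}

\begin{proof}
Each point lies on $p^2+p+1$ planes, and two distinct points lie on $p+1$ common planes. Summing over all planes, we get $\sum_H\varphi(H)=(p^2+p+1)\Phi$ and $\sum_H\varphi(H)^2=p^2\sum_Q\varphi(Q)^2+(p+1)\Phi^2$. Hence $\sum_H(\varphi(H)-\Phi/p)^2=p^2\sum_Q\varphi(Q)^2-\Phi^2/p$. The claim follows because the planes $H_a$ are distinct.
\end{proof}

\paragraph{The first guess.}
Let $P=8qR$. Write $\|x\|$ for the distance from an integer $x$ to the nearest multiple of $P$, and let $\clip(x)=\min\{3R,\max\{0,x\}\}$. The members of each cell receive fixed, distinct \emph{positions} $z_a\in\{0,8R,\dots,8(q-1)R\}$. Let $\kappa(Q)$ be the number of leaders whose plane contains $Q$. For $a\in Q$, set
\[
\beta^1_a=\clip\bigl(4R-\|\kappa(Q)-z_a\|\bigr).
\]
Let $x(Q)=\kappa(Q)-z_{\ell(Q)}$ and $I=\{-R+1,\dots,R\}$. We say that $Q$ is \emph{hit} if $x(Q)\in I$ modulo $P$. In this case $\beta^1_{\ell(Q)}=3R$.

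\paragraph{The second guess.}
Let $g$ be the $P$-periodic sawtooth function on the integers given by
\[
g(x)=\begin{cases}(4q-1)(x+R)&\text{if } -R\le x\le R,\\ P-R-x&\text{if } R\le x\le P-R.\end{cases}
\]
The two pieces agree at their endpoints, $0\le g\le P$, and
\begin{equation}\label{eq:saw}
g(x-1)-g(x)=\begin{cases}1-4q&\text{if $x\in I$ modulo $P$},\\ 1&\text{otherwise.}\end{cases}
\end{equation}
Let $\kappa_a(Q)$ be the number of leaders \emph{other than $a$} whose plane contains $Q$, and define
\[
\sigma_a=\sum_{Q\in H_a}w(Q)\,g\bigl(\kappa_a(Q)-z_{\ell(Q)}\bigr).
\]
A leader sees every count on her plane lowered by one. By~\eqref{eq:saw}, this raises her sum when few cells are hit. We therefore guess the member with the largest sum. With $\Lambda=\Delta(P+8qp)$, set for $a\in Q$
\[
\beta^2_a=\clip\left(\frac{\sigma_a-\max_{a'\in Q\setminus\{a\}}\sigma_{a'}}{2\Lambda}\right)
\qquad\text{and}\qquad
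\beta_a=\max\{\beta_a^1,\beta_a^2\}.
\]

\begin{lemma}\label{lem:lip}
Changing one declaration changes each $\kappa(Q)$ by at most $1$ and each $\sigma_a$ by at most $\Lambda$.
\end{lemma}

\begin{proof}
The change can affect the leader and the weight of only one cell $Q_0$. At most one leader is replaced by another, so each $\kappa(Q)$ and each $\kappa_a(Q)$ changes by at most $1$.

The term of $Q_0$ in $\sigma_a$, if present, lies in $[0,\Delta P]$ both before and after the change. The term of another cell $Q\in H_a$ changes only if $\kappa_a(Q)$ does. This requires $Q\in H_{a'}$, where $a'\neq a$ is the old or the new leader of $Q_0$. There are at most $2p$ such cells on $H_a$, and by~\eqref{eq:saw} each of their terms changes by at most $4q\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
The bonuses are clearly computable in polynomial time. Distinct members $a,a'$ of a cell satisfy $\|z_a-z_{a'}\|\ge 8R$, so at most one member has $\beta^1_a>0$. Only a unique maximizer of $\sigma_a$ in the cell can have $\beta_a^2>0$. This proves (a). Property (b) follows from Lemma~\ref{lem:lip}.

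For (c), choose $c_0$ such that, for all $n$,
\begin{equation}\label{eq:c0}
c_0n\ \ge\ \max\{16p^2P\Delta,\ 24pR\Lambda\}.
\end{equation}
This is possible because $\Delta$, $R$ and $P$ are $O(n^{1/6})$, while $p=O(n^{1/3})$ and $\Lambda=O(n^{1/2})$. Let $W\ge c_0n$, and let $W_{\mathrm{hit}}$ be the total weight of the hit cells. If $W_{\mathrm{hit}}\ge W/(8q)$, the first guess gives (c). So assume $W_{\mathrm{hit}}<W/(8q)$.

Define $\varphi(Q)=w(Q)\,g(x(Q))$ and $\psi(Q)=w(Q)\,g(x(Q)-1)$, and let $\Phi$ and $\Psi$ be their sums over all cells. By~\eqref{eq:saw},
\[
\Psi-\Phi=W-4q\,W_{\mathrm{hit}}>W/2 .
\]
We have $\sigma_a=\psi(H_a)$ if $a$ is a leader, and $\sigma_a=\varphi(H_a)$ otherwise. Call a leader \emph{atypical} if $|\sigma_a-\Psi/p|>W/(8p)$, and call any other agent atypical if $|\sigma_a-\Phi/p|>W/(8p)$.

Both $\sum_Q\varphi(Q)^2$ and $\sum_Q\psi(Q)^2$ are at most $P^2\Delta W$. By Lemma~\ref{lem:planes}, the number of atypical agents is at most
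\[
2\cdot p^2P^2\Delta W\cdot\frac{64p^2}{W^2}=\frac{128\,p^4P^2\Delta}{W}.
\]
The cells containing an atypical agent therefore have total weight at most $128p^4P^2\Delta^2/W$, which is at most $W/2$ by~\eqref{eq:c0}. In every other cell, the sum of the leader exceeds that of each other member by at least
\[
\frac{\Psi-\Phi}{p}-2\cdot\frac{W}{8p}\ \ge\ \frac{W}{4p}\ \ge\ 6R\Lambda,
\]
again by~\eqref{eq:c0}. So the leader has $\beta^2_a=3R$ in cells of total weight at least $W/2$.
\end{proof}

\section{A constant approximation up to degree $n^{1/6}$}

We now turn the bonuses into a completion rule. The free seats are divided among the cells, and each cell fills its seats according to a score.

\paragraph{Seats.}
Given $B$, go through the cells cyclically, giving one more seat to each cell that has fewer seats than members outside $B$, until $s-|B|$ seats have been given out. The number $t_Q$ of seats of cell $Q$ depends only on $B$. If $s-|B|\ge3m$, then $t_Q\ge\min\{3,|Q\setminus B|\}$ for every $Q$.

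\paragraph{Scores.}
For a member $a$ of a cell $Q$, let $V_a=F_a^{-1}\setminus Q$ be the set of her \emph{voters}. Let $G^Q$ be the graph obtained from $G$ by erasing the declarations of all members of $Q$ and of all their voters. For each agent $i$, put
\[
y_i^Q=\max\{0,\ \beta_i(G^Q)-2R\}\in[0,R].
\]
For $a\in Q$, define
\[
Y_a=\frac1\Delta\ \max_{S\subseteq V_a,\ |S|\le\Delta}\ \sum_{i\in S}y_i^Q
\qquad\text{and}\qquad
\score(a)=\beta_a(G^Q)+Y_a+4|V_a| .
\]
The sets $V_a$ always refer to the declared graph, not to $G^Q$. The first term of the score selects the guessed leaders, and the second selects their friends. The third makes an honest vote worth more than any influence on the first two.

\begin{mechanism}\label{mech:main}
Run Mechanism~\ref{mech:serial} with the following completion rule: from each cell $Q$, add the $t_Q$ members of $Q\setminus B$ with the highest scores, breaking ties by index.
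\end{mechanism}

\begin{theorem}\label{thm:main}
Mechanism~\ref{mech:main} is deterministic, runs in polynomial time, and is SP on the entire $\FA$ domain. Its ratio is bounded by an absolute constant on all instances of degree at most $n^{1/6}$, and is $O(1+f/n)$ on all instances.
\end{theorem}

We first deal with incentives. No degree bound is assumed here.

\begin{lemma}\label{lem:truthful}
The completion rule of Mechanism~\ref{mech:main} is truthful.
\end{lemma}

\begin{proof}
Fix $B$, an agent $i$, a set $F\subseteq\agents\setminus\{i\}$ and the other declarations. The scores in the cell of $i$ do not depend on her declaration, which gives (i). For (ii), it is enough to show that declaring $F$ maximizes the number of selected members of $F$ in every other cell $Q$. We may assume $F\cap Q\ne\emptyset$.

Let $\score$ and $\score'$ be the scores in $Q$ when $i$ declares $F$ and $F'$, respectively. We claim that there is a number $c$ such that, for all $a\in Q$,
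\begin{equation}\label{eq:dom}
\score(a)\ge\score'(a)+c\ \text{ if } a\in F,\qquad
\score(a)\le\score'(a)+c\ \text{ if } a\notin F.
\end{equation}

If $F'\cap Q\neq\emptyset$, the declaration of $i$ is erased in both cases, so $G^Q$ is the same. She then affects the score of $a$ only through her membership in $V_a$, and joining $V_a$ raises it. So~\eqref{eq:dom} holds with $c=0$.

If $F'\cap Q=\emptyset$, let $\score_0$ be the scores when $i$ declares the empty set. Declaring $F$ yields the same graph $G^Q$ as declaring the empty set. Hence $\score(a)\ge\score_0(a)+4$ for $a\in F$, and $\score(a)=\score_0(a)$ for $a\notin F$. Declaring $F'$ yields the same sets $V_a$ as declaring the empty set, and a graph $G^Q$ that differs in at most one declaration. By Theorem~\ref{thm:guess}(b), each bonus and each $y_j^Q$ then differs by at most $1$, and so does each $Y_a$. Thus $|\score'(a)-\score_0(a)|\le2$, and~\eqref{eq:dom} holds with $c=2$.

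Adding $c$ to all scores does not change the selection. By~\eqref{eq:dom}, we can pass from $\score'+c$ to $\score$ one agent at a time, each time raising a member of $F$ or lowering a non-member. If such a step changes the selection, it exchanges one selected agent for another, and either a member of $F$ enters or a non-member leaves. So the number of selected members of $F$ never decreases.
\end{proof}

It remains to show that the coalition contains a constant fraction of the friendships. The degree bound ensures that few declarations are erased for each cell and that the votes cannot outweigh a large bonus.

\begin{lemma}\label{lem:capture}
Suppose that $G$ has degree at most $\Delta$, that $f\ge c_0qn$, and that an overflow occurs. Then Mechanism~\ref{mech:main} selects a coalition $C$ with $e(C)\ge f/(64q^3)$.
\end{lemma}

\begin{proof}
The last turn adds at most $\Delta+1$ agents, so $|B|\le b+\Delta+1$. As $n\ge1000$,
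\[
s-|B|\ \ge\ 0.075n-n^{1/6}-3\ \ge\ 0.06n+3\ \ge\ 3m .
\]
Hence $t_Q\ge\min\{3,|Q\setminus B|\}$ for every cell $Q$. At most $q+q\Delta\le2q\Delta$ declarations are erased in $G^Q$, so Theorem~\ref{thm:guess}(b) gives
\begin{equation}\label{eq:close}
|\beta_i(G^Q)-\beta_i(G)|\le2q\Delta\qquad\text{for all agents $i$ and cells $Q$.}
\end{equation}

\emph{Step 1: if $y_i^Q>0$ for some cell $Q$, then $i\in C$.} Let $Q'$ be the cell of $i$. Applying~\eqref{eq:close} twice,
\[
\score(i)\ge\beta_i(G^{Q'})>2R-4q\Delta\ge R+4\Delta .
\]
A member of $Q'$ whose bonus in $G^{Q'}$ is zero has score at most $R+4\Delta$. By Theorem~\ref{thm:guess}(a), $i$ is among the two members of $Q'$ with the highest scores. So she belongs to $B$ or receives a seat.

\emph{Step 2: every cell $Q$ has a member $a_Q\in C$ with $Y_{a_Q}+4|V_{a_Q}|\ge\frac1q\sum_{a\in Q}Y_a$.} Let $a^*$ maximize $Y_a$ over $Q$. If $a^*\in C$, take $a_Q=a^*$. Otherwise, at least three members of $Q$ receive a seat, and each has score at least $\score(a^*)\ge Y_{a^*}$. By Theorem~\ref{thm:guess}(a), one of them has bonus zero in $G^Q$, and we take her as $a_Q$.

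\emph{Step 3: a lower bound on $\sum_aY_a$.} No agent has more than $\Delta$ friends, so $w(Q)=|F_{\ell(Q)}|$ and $W\ge f/q\ge c_0n$. By Theorem~\ref{thm:guess}(c), the leaders $i$ with $\beta_i(G)=3R$ have at least $f/(8q^2)$ friendships in total. At most $n$ of these stay within a cell. For each remaining friendship $(i,a)$, with $a$ in cell $Q$, we have $i\in V_a$, and~\eqref{eq:close} gives $y_i^Q\ge R-2q\Delta\ge R/2$. Since $|V_a|\le\Delta$, we have $Y_a=\frac1\Delta\sum_{i\in V_a}y_i^Q$. Therefore
\[
\sum_{a\in\agents}Y_a\ \ge\ \frac{R}{2\Delta}\left(\frac{f}{8q^2}-n\right).
\]

\emph{Step 4: counting friendships in $C$.} As $y_i^Q\le R$, at least $\Delta Y_{a_Q}/R$ voters of $a_Q$ have $y_i^Q>0$. By Step~1 they all belong to $C$. Using Steps~2 and~3 and $\sum_Q|V_{a_Q}|\le f$, we get
\[
e(C)\ \ge\ \frac{\Delta}{R}\left(\frac1q\sum_{a\in\agents}Y_a-4f\right)
\ \ge\ \frac{f}{16q^3}-\frac{n}{2q}-\frac{4\Delta f}{R}
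\ =\ \frac{f}{32q^3}-\frac{n}{100}.
\]
By Lemma~\ref{lem:base}, $n/100\le e(C)$, so $2e(C)\ge f/(32q^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The mechanism computes the bonuses of $m$ graphs, so it runs in polynomial time. By Lemma~\ref{lem:truthful} and Theorem~\ref{thm:serial}, it is SP and has ratio at most $\max\{4/3,48f/n\}$.

Let the degree be at most $n^{1/6}$. If $f<c_0qn$, the bound above is a constant. If there is no overflow, the ratio is at most $4/3$ by Lemma~\ref{lem:base}. In the remaining case, Lemmas~\ref{lem:base} and~\ref{lem:capture} give $\SW(C)\ge f/(192q^3)\ge\opt/(192q^3)$.
\end{proof}

For this mechanism, some restriction on the instances is necessary.

\begin{example}\label{ex:limit}
Let $G$ be a directed cycle on all agents, and let $C$ be the selected coalition, so $|C|=s$. No agent outside $C$ gets a turn. Let these agents switch, one at a time, to declaring the set $C$. This does not change $B$, and by property (ii) it does not change $C$. On the resulting instance the mechanism has welfare at most $s$, while the grand coalition has welfare at least $s(n-s)-n$. The ratio is $\Omega(n)$.
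\end{example}

\section{Conclusions}

We showed that, under $\FA$ preferences, determinism, exact strategyproofness, polynomial time and a constant approximation can be achieved together on sparse instances and on instances of degree at most $n^{1/6}$. Consequently, any super-constant lower bound for deterministic SP mechanisms must rely on instances that have both unbounded average degree and an agent of degree above $n^{1/6}$.

On unrestricted instances, the best deterministic SP ratio is still only known to lie between $2$ and $n$. A first step would be to remove the bound on in-degrees or to raise the exponent $1/6$. The existence of approximate pure equilibria in Lipschitz games~\cite{AS13} suggests that guesses cannot be made robust to many more than $\sqrt n$ changes, so degrees beyond that point may need a different method. It would also be interesting to apply robust guessing to other problems in which agents care about the decisions taken on others, such as coalition formation with size constraints.

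\end{document}
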